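# Maximal Separations: A Short Proof of the SGS Conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

Spirtes, Glymour and Scheines conjectured that, when a distribution is represented by a directed acyclic graph (dag), a test for edges and a test for head-to-head meetings identify all the dags representing it. The conjecture follows from the equivalence theorem of Verma and Pearl. Kłopotek proposed another proof, based on p-d-separation in partially oriented graphs.

We prove both the conjecture and the equivalence theorem from the definition of d-separation. Two separated sets are enlarged as far as possible. The nodes left outside them and the conditioning set are then exactly the descendants of their common children, and this set is the same in all dags that pass the two tests. We also show that p-d-separation, as originally defined, does not always agree with d-separation, and we prove that it does after one change in its definition.

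## 1 Introduction

Observed independences rarely single out one causal structure. A procedure that learns a Bayesian network should therefore describe all the dags that fit them. Spirtes, Glymour and Scheines [12] conjectured that two local tests give such a description (the SGS Conjecture). The difficult part is to show that dags with the same edges and the same v-structures have the same d-separations.

Earlier proofs of this fact follow three main routes.

- Verma and Pearl [13] outline an induction that turns an active trail of one dag into an active trail of the other. Kłopotek [6] passes trails through a partially oriented graph.
- Frydenberg [3] and Andersson, Madigan and Perlman [1] work with moral graphs of ancestral sets. These sets change from one dag to the other.
- Chickering [2] connects the two dags by a sequence of covered edge reversals. A graphical proof on this route, as in Kočka, Bouckaert and Studený [7], must construct the sequence and show that each reversal preserves acyclicity and d-separation.

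This paper instead exhibits one certificate of separation that is valid, unchanged, in both dags. The whole argument consists of Theorems 3 and 4. Sections 2 and 3 contain standard preliminaries, with proofs. Section 5 treats p-d-separation and is not needed for the conjecture.

Several ingredients are known. Certifying d-separation by a partition of the nodes is implicit in the moral graph criterion [8] and is used by Henson, Lal and Pusey [5]. There the discarded nodes are the non-ancestors of the three sets involved. Joining two active trails at a node is the usual argument for weak transitivity [10]. Descendants of common children appear in Richardson's work on cyclic graphs [11]. Propagating an orientation along a shortest directed path is a familiar step in trail-based proofs. What I have not found elsewhere is the use of a *maximal* separated pair to obtain a partition common to all equivalent dags.

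## 2 A review of d-separation

All graphs have the same finite node set $V$. Every node counts as its own descendant, and $\mathrm{De}_D(A)$ is the set of descendants of nodes of $A$ in the dag $D$.

**Definition 1.** A *trail* is a sequence of nodes in which consecutive nodes are adjacent. It is *simple* if no node repeats. An inner node $v$ is *head-to-head* if the trail passes it as $x\to v\leftarrow y$. Different occurrences of a node are treated separately.

**Definition 2.** A trail with ends outside $L$ is *active* given $L$ if each head-to-head node has a descendant in $L$ and all its other nodes lie outside $L$. Otherwise it is *blocked*. For disjoint sets $J,K,L$ we say that $L$ *d-separates* $J$ from $K$, written $I(J,K|L)_D$, if all trails between $J$ and $K$ are blocked.

By the following standard fact (compare [4]), restricting Definition 2 to simple trails gives the same relation.

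**Theorem 1.** *A shortest active trail between two distinct nodes is simple.*

*Proof.* If $v$ occurs twice, delete the part between the two occurrences and merge them. Only the merged occurrence could block the shorter trail, and only if it is an inner node. If $v\in L$, both occurrences were head-to-head, so the merged one is too. If $v\notin L$ and the merged occurrence is head-to-head, the old trail entered the first occurrence along an arrow and left the second against one. Following its arrows from the first occurrence leads to a head-to-head node, so $v$ has a descendant in $L$. Thus the shorter trail is active. ∎

**Definition 3.** Two links $x-v-y$ are *unbridged* if $x$ and $y$ are distinct and nonadjacent. A *v-structure* is an unbridged pair oriented $x\to v\leftarrow y$. The *pattern* of a dag is its underlying undirected graph with the arrows of its v-structures retained.

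The next fact, also standard [13], reads the pattern from the d-separations.

**Theorem 2.** *In a dag:*

*(a) distinct nodes $x,y$ are adjacent iff no set d-separates them;*

*(b) an unbridged pair $x-v-y$ is a v-structure iff no set containing $v$ d-separates $x$ from $y$.*

*Proof.* A single edge is always active. Let $x,y$ be nonadjacent, named so that $y$ is not a descendant of $x$, and let $S$ be the set of parents of $x$. A trail to $y$ beginning $x\leftarrow p$ is blocked by $S$ at $p$. One beginning $x\to c$ has a first head-to-head node. That node descends from $x$, so by acyclicity it has no descendant in $S$. Hence $S$ separates $x$ from $y$, proving (a).

A v-structure $x\to v\leftarrow y$ is active given any set containing $v$. For any other orientation of $x-v-y$, the separating set $S$ must contain $v$. This proves (b). ∎

## 3 The SGS Conjecture

Let $P$ be a joint distribution of the variables $V$. The principles of [12] are the following conditions on a dag $G$. In each of them $x\ne y$, and $S$ ranges over subsets of $V\setminus\{x,y\}$.

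**Principle I.** Nodes $x,y$ are adjacent iff they are dependent given every $S$.

**Principle II.** An unbridged pair $x-v-y$ is a v-structure iff $x,y$ are dependent given every $S$ containing $v$.

**Principle III.** For all $x,y,S$, we have $I(x,y|S)_G$ iff $x,y$ are independent given $S$.

**SGS Conjecture.** *If some dag satisfies Principle III, then the dags satisfying Principle III are exactly those satisfying Principles I and II.*

The existence of such a dag is also assumed in the argument of [6], and it cannot be omitted. For two independent fair bits and their sum modulo 2, Principles I and II give the edgeless graph, which violates Principle III.

## 4 From maximal separations to the SGS theorem

Fix a conditioning set $L$. For disjoint $X,Y\subseteq V\setminus L$ put

$$R=V\setminus(X\cup Y\cup L),\qquad M=\{v:\ v\text{ has a parent in }X\text{ and a parent in }Y\}.$$

**Definition 4.** The pair $(X,Y)$ is a *cut* of $D$ if no edge joins $X$ to $Y$ and $R=\mathrm{De}_D(M)$.

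**Theorem 3.** *$I(J,K|L)_D$ holds iff $D$ has a cut $(X,Y)$ with $J\subseteq X$ and $K\subseteq Y$.*

*Proof. If.* Consider a trail from $X$ to $Y$ whose nodes in $L$ are all head-to-head, since any other is blocked. If it avoided $R$, some stretch of it would run from $X$ to $Y$ with all inner nodes in $L$. Consecutive nodes cannot both be head-to-head, so this stretch would be a single edge or $x\to l\leftarrow y$ with $l\in L\cap M$. A cut allows neither.

So the trail meets $R$. As $R$ contains the children of its nodes, some node of $R$ on the trail has no child on the trail. This node is head-to-head and all its descendants lie in $R$, so it blocks the trail.

*Only if.* Choose $X\supseteq J$ and $Y\supseteq K$ with $I(X,Y|L)_D$ and with $X\cup Y$ as large as possible. No edge joins $X$ to $Y$, and no node of $L$ has parents in both. Hence $M\subseteq R$.

Let $r\in R$. Since $r$ can be added to neither set, there are active trails to $r$ from $X$ and from $Y$. Joining any one of the first kind to any one of the second gives a trail from $X$ to $Y$. It must be blocked, and it can be blocked only at the junction. Since $r\notin L$, we obtain:

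> $(*)$ The node $r$ has no descendant in $L$, and every active trail from $X\cup Y$ to $r$ ends with an arrow into $r$.

A single edge is an active trail, so by $(*)$ all children of $r$ lie in $R$. Thus $\mathrm{De}_D(M)\subseteq R$.

Conversely, every node of $R$ descends from some $r\in R$ with no parent in $R$. An active trail from $X$ to this $r$ ends with $p\to r$, by $(*)$. Here $p\notin L$ because $p$ is not head-to-head, and $p\notin Y$ because $X$ and $Y$ are separated. So $p\in X$. By symmetry $r$ also has a parent in $Y$. Hence $r\in M$, and $R\subseteq\mathrm{De}_D(M)$. ∎

**Theorem 4.** *Dags $D,D'$ with the same pattern have the same cuts.*

*Proof.* Suppose no edge joins $X$ to $Y$. Every $x\to m\leftarrow y$ with $x\in X$ and $y\in Y$ is then a v-structure, so $M$ is the same in both dags. By symmetry it suffices to show $\mathrm{De}_D(M)\subseteq\mathrm{De}_{D'}(M)$.

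Let $r\in\mathrm{De}_D(M)\setminus M$, and let $m_0\to\dots\to m_k=r$ be a shortest directed path from $M$ to $r$ in $D$. Since $m_1\notin M$, it has no parent in one of the two sets, say $X$. Take a parent $x\in X$ of $m_0$ and consider

$$x\to m_0\to m_1\to\dots\to m_k=r. \tag{1}$$

Consecutive links of (1) are unbridged. Indeed, a bridge would point forward by acyclicity, and would either make $x$ a parent of $m_1$ or shorten the path. So a head-to-head node of (1) in $D'$ would be a v-structure absent from $D$, and there is none. The first arrow belongs to a v-structure and is therefore present in $D'$. Hence all of (1) is directed towards $r$ in $D'$. ∎

Theorems 3 and 4 show that dags with the same pattern have the same d-separations. Theorem 2 gives the converse, so we have proved the theorem of Verma and Pearl. The conjecture follows at once.

**Theorem 5 (the SGS Conjecture).** *Let $\Gamma$ be the set of dags satisfying Principle III for $P$, and suppose $\Gamma\neq\emptyset$. Then $\Gamma$ is the set of dags satisfying Principles I and II.*

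*Proof.* Fix $D\in\Gamma$. By Theorem 2 applied to $D$, a dag satisfies Principles I and II iff it has the pattern of $D$. This holds iff it has the d-separations of $D$, that is, iff it belongs to $\Gamma$. ∎

## 5 From cuts to p-d-separation

In [6], Theorem 5 is derived from the assertion that p-d-separation agrees with d-separation. That assertion needs a correction.

Let $D\in\Gamma$. Form the partially oriented graph $H$ from the pattern of $D$ by applying the following rules of [6] for as long as possible.

**Principle II$^c$.** If $x\to v-y$ is unbridged and $v-y$ is unoriented, orient $v\to y$.

**Principle IV.** If $x-y$ is unoriented and a directed path leads from $x$ to $y$, orient $x\to y$.

**Principle V.** Let $x\to m\leftarrow y$ be a v-structure and let $u$ be adjacent to all three nodes. If $u-m$ and at least one of $u-x$, $u-y$ are unoriented, orient $u\to m$.

Every arrow of $H$ is an arrow of $D$. For II$^c$ the opposite arrow would give a new v-structure, and for IV a cycle. In V the pair $x-u-y$ is not a v-structure, so $D$ contains $u\to x\to m$ or $u\to y\to m$, and hence $u\to m$.

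**Definition 5** [6]. A trail of $H$ is *minimal* if every two consecutive links are unbridged. A node $w$ is a *p-descendant* of $v$ if $w=v$, or if a minimal trail leads from $v$ to $w$ with no arrow pointing backward and $w\to v$ is not in $H$. *Active* trails of $H$ are defined as in Definition 2, using the arrows of $H$ and p-descendants. The set $L$ *p-d-separates* $J$ from $K$ if no minimal trail between them is active.

**Counterexample.** Let $D$ have the edges

$$a\to q,\qquad v\to q,\qquad q\to b,\qquad v\to b.$$

Like every dag, it satisfies Principle III for some distribution [9]. Principles II, II$^c$ and IV orient all its edges, so $H=D$. Given $L=\{q\}$, the trail $a\to q\leftarrow v\to b$ is active. It is not minimal, because $q$ and $b$ are adjacent. The only minimal trail from $a$ to $b$ is $a\to q\to b$, which is blocked. Thus $L$ p-d-separates $a$ from $b$ but does not d-separate them.

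The repair is to permit bridges that touch $L$.

**Definition 6.** A trail is *$L$-minimal* if its consecutive links $x-v-y$ are unbridged whenever $x,y\notin L$.

**Theorem 6.** *$I(J,K|L)_D$ holds iff no $L$-minimal trail between $J$ and $K$ is active in $H$.*

*Proof.* Both directions use the following remark.

> $(\dagger)$ An $L$-minimal trail that is active in $D$ or in $H$ has the same head-to-head nodes in both.

In either case its nodes in $L$ are head-to-head in $D$. The two trail neighbours of a head-to-head node in $D$ therefore lie outside $L$. So the meeting is a v-structure and is oriented in $H$. Conversely, every arrow of $H$ is in $D$.

*Suppose $I(J,K|L)_D$ fails.* Take a shortest active trail between $J$ and $K$ in $D$. It is simple by Theorem 1. Suppose it has consecutive nodes $x,v,y$ with $x,y\notin L$ adjacent, say $x\to y$, and delete $v$. The new trail is not blocked at $x$. If $v\to y$, the status of $y$ is unchanged. If $y\to v$, then $x\to v$ by acyclicity, so $v$, and hence $y$, has a descendant in $L$. The shorter trail is therefore active, a contradiction.

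So the trail is $L$-minimal. Descendants in $D$ are p-descendants in $H$, as a shortest directed path shows. By $(\dagger)$ the trail is active in $H$.

*Suppose $I(J,K|L)_D$ holds.* Take a cut as in Theorem 3. Any edge between $u\notin R$ and $r\in R$ is oriented $u\to r$ in $D$. We show that it is oriented in $H$, by induction on the directed distance from $M$ to $r$ in $D$.

First let $r\in M$, with parents $x\in X$ and $y\in Y$. Unless $u$ is adjacent to both $x$ and $y$, the arrow $u\to r$ belongs to a v-structure. If $u$ is adjacent to both, then $u\notin M$ gives, say, $u\to x$ in $D$. Principle IV orients $u\to r$ if $u\to x$ is oriented in $H$, and Principle V does so otherwise.

Now let $r\notin M$. Principles II and II$^c$ orient the whole path (1) in $H$. Let $p=m_{k-1}\in R$. If $u$ and $p$ are nonadjacent, $u\to r\leftarrow p$ is a v-structure. Otherwise $u\to p\to r$ lies in $H$ by induction, and Principle IV orients $u\to r$.

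Consequently all p-descendants of nodes of $R$ lie in $R$. Suppose an $L$-minimal trail from $J$ to $K$ were active in $H$. Its nodes in $L$ are head-to-head in $D$, so the first part of the proof of Theorem 3 gives a head-to-head node in $R$. By $(\dagger)$ this node is head-to-head in $H$. It has no p-descendant in $L$, a contradiction. ∎

## 6 Discussion and Conclusions

The moral graph criterion discards all non-ancestors of $J\cup K\cup L$, a set that varies among equivalent dags. A maximal separation discards only what it must: the common children of the two sides and their descendants. That set is fixed by the pattern.

The proof of the SGS Conjecture thus comes down to one maximal choice and one shortest directed path. It converts no active trail from one dag to another and constructs no intermediate dag. It needs neither the moral graph criterion, nor the additional orientation rules, nor the soundness and completeness of d-separation.

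Cuts also explain the role of Principles II$^c$, IV and V. They orient every edge entering $R$, so p-descendants cannot leave $R$. With $L$-minimal trails in place of minimal ones, independence can therefore be read from the partially oriented graph, as intended in [6].
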